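# Blind Reconstruction of Quantized Inputs from High-Precision Output Data: A Polynomial-Time Algorithm for Almost All Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven input estimators are normally trained on a record in which the input was measured, and their convergence depends on the invariant zeros. We show that quantization of the input removes both limitations. Consider an unknown linear time-invariant system with $m$ integer-valued inputs, order at most $N$, and an unknown initial state. For all systems outside a set of measure zero, and for every sufficiently exciting input, we recover the input sequence from a single output, up to an unavoidable constant change of input coordinates. The record can be as short as $O(mN)$ samples, which is optimal for one sensor. The algorithm runs in polynomial time. It needs outputs that are accurate to polynomially many bits, so it tolerates only exponentially small noise. The system need not be stable, minimum phase, or left invertible. Recording $m$ linearly independent input samples removes the remaining ambiguity, after which any later bounded integer input is reconstructed exactly from one window of equally accurate outputs.

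## I. Introduction

The fundamental lemma [1] represents a linear time-invariant (LTI) system by the Hankel matrices of one input-output trajectory. Used in reverse, this representation yields estimators of an unknown input, such as a fault or an actuator attack [2], [3].

Breukelman, Shinohara, Lee, and Sandberg [4] recently showed that such an estimator need not be initialized with the true input. For left invertible systems and noise-free data, their estimator converges from every initial guess exactly when the invariant zeros are stable. Unstable zeros can also be handled in a periodic setting [5]. However, the estimator in [4] is still built from an offline record of the very signal that is later assumed to be unmeasurable. For real-valued inputs, some such record is indispensable (Section IV).

Many unknown inputs are not arbitrary real signals. An attack injected into a digital channel passes through a digital-to-analog converter, and an on/off fault takes two values. We therefore ask whether a quantized input can be reconstructed efficiently with neither a model nor an input record.

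This is a blind identification problem. Statistical methods [6] assume a random input and become exact only as the record grows. Subspace methods [7], [8] are exact and efficient, but require a zero-free finite impulse response (FIR) system with more outputs than inputs. The recent results for sparse inputs in [9] require the full state. For finite alphabets, the closest works are those of Gustafsson and Wahlberg [10], who establish identifiability and search over input sequences, and of Yellin and Porat [11], who use repeated input patterns in FIR systems. In the worst case, both approaches have a cost that is exponential in the order.

Our tool is lattice reduction [12]. Nguyen and Stern [13] used it to recover hidden integer vectors from the exact integer relations of a combination of them. It also recovers a discrete vector planted in a random subspace [14], [15]. Neither idea applies directly to a system with both poles and zeros. Because of the poles, the outputs generally satisfy no exact integer relation. Because of the zeros, the input does not lie in the row space of an output Hankel matrix.

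We start instead from [4, Lemma 4], which shows that a combination of data windows that cancels the output is a trajectory of the zero dynamics. If the weights are integers, the input of this trajectory is an integer sequence. For almost every system, an integer sequence of moderate size cannot be close to the zero dynamics unless it vanishes. Nearly cancelling the measured output therefore cancels the unknown input exactly. The small output that remains is a free response, and it reveals the poles.

The paper makes three contributions.

1. For almost every system, we reconstruct any sufficiently exciting integer input from high-precision samples of one output, up to a constant matrix, in polynomial time. To our knowledge, this is the first such guarantee for worst-case inputs and systems with both poles and zeros.
2. Under the same assumptions, $m$ independent input samples suffice to obtain an online estimator that is exact from its first window, whether or not the zeros are stable.
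3. We show that the number $m$ is optimal, that the record length is optimal up to a constant factor for one sensor, and that the noise must be exponentially small in $m$.

*Outline:* Section II fixes the setting and states the known results that we use. Section III presents the algorithm and its analysis. Section IV gives the lower bounds by way of examples, and Section V concludes.

*Notation:* We write $w_{i:j}$ for the samples $w_i,\dots,w_j$ and $\sigma$ for the shift $(\sigma w)_k=w_{k+1}$. The block Hankel matrix $\mathcal H_t(w)$ has the windows $w_{k:k+t-1}$ as columns. If it has full row rank, $w$ is *persistently exciting of order $t$*. A vector $g$ is identified with the polynomial $\sum_{j\ge0} g_jz^j$, so that $\mathcal H_t(w)g=(g(\sigma)w)_{0:t-1}$. Norms of polynomials are norms of their coefficient vectors. For a monic polynomial $a$ with roots $\lambda_1,\dots,\lambda_n$, we write $\operatorname{Res}(a,c)=\prod_i c(\lambda_i)$.

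## II. Preliminaries

### A. System and Data

Consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k, \tag{1}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. We take $y_k\in\mathbb R$, since further sensors may simply be ignored. By the Cayley–Hamilton theorem,

$$a(\sigma)y=b(\sigma)u,\qquad a(z)=z^n+\sum_{j<n}a_jz^j,\qquad b(z)=\sum_{j=0}^{\ell}b_jz^j, \tag{2}$$

where $b_j\in\mathbb R^{1\times m}$, and $L:=n-\ell$ is the delay.

From now on the system is the pair $(a,b)$, and we allow any $n,\ell\ge0$. The case $\ell>n$ arises when poles at the origin are removed by re-indexing $y$. In particular, $n=0$ describes FIR systems.

A *trajectory* is a pair $(u_{0:T-L-1},\,y_{0:T-1})$ that satisfies (2) at the times $0\le k<T-n$. The initial values $y_{0:n-1}$ are arbitrary. We know $m$, a bound $N\ge\max\{n,\ell,1\}$, and rational measurements $\tilde y_{0:T-1}$ of the output. Put

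$$K:=m(7N+2).$$

**Assumption 1.** The input satisfies $u_k\in\mathbb Z^m$, and its initial segment $u_{0:T-L-K}$ is persistently exciting of order $7N+2$.

The quantization steps need not be known, since they can be absorbed into $b$. Assumption 1 requires $T\ge 2K+7N+L$. Equality is possible: put the $i$th unit vector at time $i(7N+2)-1$ for $i=1,\dots,m$, and zeros elsewhere. We will often use the consequence

$$T\ge2K+6N\ge24.$$

### B. Lattices and Hankel Matrices

**Lemma 1** ([12], [16]). *Given a basis of a lattice of rank $r$ in $\mathbb Q^d$, the following can be computed in polynomial time.*

*i) An LLL-reduced basis $\beta_1,\dots,\beta_r$. For all linearly independent lattice vectors $\xi_1,\dots,\xi_s$, it satisfies*

$$\max_{j\le s}\|\beta_j\|_2\le2^{r/2}\max_{j\le s}\|\xi_j\|_2.$$

*ii) For a rational target, a lattice vector whose distance to the target is at most $2^{r/2}$ times the minimum.*

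**Lemma 2** ([17], [18]). *Let $P$ be prime and $0\le r\le\ell$. Exactly $P^{2r}$ of the $(\ell+1)\times(\ell+1)$ Hankel matrices over $\mathbb F_P$ have rank at most $r$.*

## III. Data-Driven Input Reconstruction without Input Data

### A. Nonresonant Systems

The following arithmetic condition takes the place of the stability of the zeros.

**Definition 1.** Let $R\ge1$. The system $(a,b)$ is *$R$-nonresonant* if it has the following two properties.

**(N1)** Every nonzero sequence $w_{0:2\ell}$ in $\mathbb Z^m$ satisfies

$$\max_{0\le k\le\ell}|(b(\sigma)w)_k|\ \ge\ R^{-1}(8\|w\|_\infty)^{-2m-1}.$$

**(N2)** For all integers $d,H\ge1$, every nonzero column $p\in\mathbb Z[z]^m$ with $\deg p<d$ and $\|p\|_\infty\le H$ satisfies

$$|\operatorname{Res}(a,bp)|\ \ge\ \big[R\,(4H)^{3md}\big]^{-(d+n+\ell)}.$$

The system is *nonresonant* if it is $R$-nonresonant for some $R$.

Property (N1) keeps integer sequences away from the zero dynamics. Property (N2) prevents a finite integer input from leaving a mode unexcited. Both persist when $R$ increases.

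**Proposition 1.** *Let $a_0,\dots,a_{n-1}$ and the entries of $b_0,\dots,b_\ell$ be independent random variables with densities bounded by $\phi$. Then $(a,b)$ is $R$-nonresonant with probability at least $1-2(n+\ell+2)\phi/R$. In particular, Lebesgue almost every system is nonresonant.*

*Proof.* We may assume that $2\phi\le R$.

For (N1), fix $H=2^j$ with $j\ge0$, and let $\eta=R^{-1}(4H)^{-2m-1}$. Let $w\neq0$ satisfy $\|w\|_\infty\le H$, and let $r\in\{1,\dots,\ell+1\}$ be the rank of $\mathcal H_{\ell+1}(w)$. The samples of $b(\sigma)w$ are the entries of $[b_0\ \cdots\ b_\ell]\mathcal H_{\ell+1}(w)$.

Choose a nonsingular $r\times r$ submatrix of $\mathcal H_{\ell+1}(w)$, and condition on the coefficients of $b$ that multiply the other rows. Since the submatrix has a nonzero integer determinant,

$$\Pr\big(\|b(\sigma)w\|_\infty<\eta\big)\le(2\phi\eta)^r.$$

To count the sequences of rank $r$, take a prime $P$ with $2H<P\le4H$. Reduction modulo $P$ is injective on these sequences and does not increase rank. Each of the $m$ components has a Hankel matrix of rank at most $r$, so it has at most $P^{2r}$ possible values. This follows from Lemma 2 if $r\le\ell$, and is trivial if $r=\ell+1$. There are thus at most $(4H)^{2mr}$ such sequences.

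A union bound gives the total probability

$$\sum_{j\ge0}\sum_{r\ge1}\Big(\frac{\phi}{2^{j+1}R}\Big)^r\le\frac{2\phi}{R}.$$

Outside this event, (N1) follows by choosing $H$ with $\|w\|_\infty\le H\le2\|w\|_\infty$.

For (N2), we first show that every nonzero integer polynomial $\Psi$ in the coefficients, of total degree at most $e$, satisfies

$$\Pr(|\Psi|<\tau^e)\le2e\phi\tau,\qquad 0<\tau\le1. \tag{3}$$

This is clear for constants. Otherwise, choose a variable $\theta$ that occurs in $\Psi$, and let $\Psi_1\theta^j$ be the leading term in $\theta$. If $|\Psi|<\tau^e$, then either $|\Psi_1|<\tau^{e-j}$, or $\theta$ lies within $\tau$ of one of $j$ roots determined by the other variables. Induction on the number of variables proves (3).

By Sylvester's determinant formula, $\operatorname{Res}(a,bp)$ is an integer polynomial in the coefficients, of degree at most $d+n+\ell$. It is not identically zero: choose $i$ and a real $\lambda$ with $p_i(\lambda)\ne0$, and take $a=(z-\lambda)^n$ and $b$ equal to the $i$th unit row. There are at most $(4H)^{md}$ choices of $p$. By (3), property (N2) fails with probability at most

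$$\sum_{d,H\ge1}\frac{2(d+n+\ell)\phi}{R\,(4H)^{2md}}\le\frac{2(n+\ell+1)\phi}{R}.$$

The last claim follows by taking the uniform distribution on an arbitrary cube and letting $R\to\infty$. ∎

For $\ell=n$, the pair $(a,b)$ is a surjective polynomial function of $(A,B,C,D)$. Such a map has a Jacobian of full rank almost everywhere, so preimages of null sets are null. Hence almost every system (1) is nonresonant. The same holds among systems with $D=0$, taking $\ell=n-1$.

We collect all size bounds in one number, and abbreviate $E:=m^2T^3$.

**Assumption 2.** An integer $R\ge8T$ is known such that

1. the system is $R$-nonresonant and $\|a\|_1\le R$;
2. $\|u_k\|_\infty\le R$ and $|y_k|\le R$ throughout the record;
3. $|\tilde y_k-y_k|\le\varepsilon$ for all $k$, where $\varepsilon\le R^{-200E}$.

Thus $O(m^2T^3\log R)$ bits per sample suffice. Only $\log R$ enters, so exponential growth of the output has a polynomial cost. We have not optimized the constants.

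### B. Estimator Design

Set

$$M:=R^{5mT},\qquad \Lambda:=M^{2m+3},$$

and note that $T\Lambda\le R^{1+25m^2T}\le R^E$. For a rational matrix $\tilde Z$, consider the lattice

$$\mathcal L(\tilde Z):=\{(g,\Lambda\tilde Zg): g\text{ an integer vector}\}.$$

Call a lattice vector *short* if its Euclidean norm is at most $R^TM$. The routine $\mathrm{Search}(\tilde Z)$ computes an LLL-reduced basis of $\mathcal L(\tilde Z)$ and returns the parts $g$ of the short basis vectors. These parts are linearly independent.

**Algorithm 1.** The data are $m$, $N$, $R$, and $\tilde y_{0:T-1}$.

1. *Cancel the input.* Let $\tilde Y=\mathcal H_{2N+1}(\tilde y)$. Apply Search to its first $K$ columns and, separately, to its last $K$ columns. Keep one vector from each call. Pad these with zeros at the unused columns to obtain $g_1,g_2\in\mathbb Z^{T-2N}$.

2. *Find the poles.* Form
$$\tilde F=\begin{bmatrix}\mathcal H_{N+1}(\tilde Yg_1)\\ \mathcal H_{N+1}(\tilde Yg_2)\end{bmatrix},$$
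and let $\tilde F_j$ consist of its first $j$ columns. Let $\hat n$ be the largest $j\in\{0,\dots,N\}$ with $\det(\tilde F_j^\top\tilde F_j)\ge\frac12R^{-162E}$, where the empty determinant is $1$. Let $\tilde a$ be the monic polynomial of degree $\hat n$ that minimizes $\|\tilde F_{\hat n+1}\tilde a\|_2$.

3. *Find the integer relations.* Compute $\tilde v=\tilde a(\sigma)\tilde y$. Let the columns of $G$ be the $s$ vectors returned by $\mathrm{Search}(\mathcal H_{N+1}(\tilde v))$. Put $t=(T-\hat n-N-s)/m$ and $\hat\ell=t-N-1$.

4. *Recover the input.* Compute a basis of
$$\{w\in\mathbb Q^{T-\hat n+\hat\ell}:\mathcal H_t(w)G=0\}.$$
Return its elements as the components of $\hat u$.

Step 2 is Prony's method. Step 3 is a real analogue of the orthogonal lattice step in [13], and Step 4 is the row-space intersection of [7], [8]. The new ingredients are Step 1 and the proof that its two vectors reveal every pole, whatever the initial state.

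### C. Estimator Correctness Analysis

Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns $\hat n=n$, $\hat\ell=\ell$, and*

$$\hat u_k=Qu_k,\qquad 0\le k<T-L,$$

*for a constant nonsingular matrix $Q\in\mathbb Q^{m\times m}$. Its running time is polynomial in $T$, $\log R$, and the bit length of the measurements.*

The proof follows the lemmas below. The theorem is deterministic. Within the assumptions, the input, the initial state, and the noise may all be chosen by an adversary who knows the system. For $m=1$, only a scale factor remains unknown.

**Corollary 1.** *Suppose, in addition, that $u_k$ is known at $m$ instants where its values are linearly independent. Then the following can be done in polynomial time.*

*i) The whole input record is recovered exactly, together with estimates that satisfy*

$$\|\tilde a-a\|_1+\|\tilde b-b\|_1\le R^{167E}\varepsilon.$$

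*ii) Let $(u'_{0:2\ell},\,y'_{0:n+\ell})$ be any other trajectory with integer input and all entries bounded by $R$. Then $u'_{0:2\ell}$ is recovered exactly from measurements of $y'_{0:n+\ell}$ with error at most $\varepsilon$.*

Applied to a sliding window, part ii) is an online estimator that needs no initial guess and no further excitation. For real inputs, the estimator in [4] is exact from its first step only if every invariant zero lies at the origin. Here unstable zeros are allowed. Moreover, for $m\ge2$ our single-output system is not left invertible over the reals.

In the lemmas, Assumptions 1 and 2 are in force. We begin with the behavior of Search.

**Lemma 3.** *Let $Z$ be a real matrix with at most $T$ rows and $T$ columns. Let $\tilde Z$ be rational, with entries within $1/(T\Lambda)$ of those of $Z$.*

*i) Every short vector of $\mathcal L(\tilde Z)$ satisfies $\|g\|_\infty\le R^TM$ and $\|Zg\|_\infty\le2R^TM/\Lambda$.*

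*ii) If $s$ linearly independent integer vectors satisfy $\|g\|_\infty\le M$ and $\|Zg\|_\infty\le M/\Lambda$, then $\mathrm{Search}(\tilde Z)$ returns at least $s$ vectors.*

*Proof.* We have $\Lambda\|(\tilde Z-Z)g\|_\infty\le\|g\|_\infty$, which gives i). In ii), the corresponding lattice vectors have at most $2T$ entries, each bounded by $2M$. By Lemma 1, the first $s$ reduced vectors have norm at most $2^{T/2}\cdot2M\sqrt{2T}\le R^TM$. ∎

The next lemma turns approximate cancellation into exact cancellation.

**Lemma 4.** *Let $w$ be a sequence in $\mathbb Z^m$ of length at least $2\ell+1$. If*

$$\|w\|_\infty\le R^{T+2}M,\qquad \|b(\sigma)w\|_\infty\le R^{T+2}M/\Lambda,$$

*then $w=0$.*

*Proof.* Otherwise, apply (N1) to a nonzero window of length $2\ell+1$. This gives

$$R^{T+2}M^{-2m-2}\ge R^{-1}(R^{T+3}M)^{-2m-1},$$

that is, $M\le R^{(T+3)(2m+2)}$. Since $T\ge24$, we have $(T+3)(2m+2)\le\frac92mT$. This contradicts $M=R^{5mT}$. ∎

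To analyze Step 1, define

$$Y=\mathcal H_{2N+1}(y),\qquad U=\mathcal H_{N_u}(u),\qquad N_u=2N+1-L\ge2\ell+1.$$

By linearity and time invariance, $(Ug,Yg)$ is a trajectory for every vector $g$.

**Lemma 5.** *Both calls in Step 1 return a nonzero vector, and $Ug_1=Ug_2=0$.*

*Proof.* Fix one of the two sets of $K$ columns. Consider the $(M+1)^K$ vectors $g$ supported on this set with entries in $\{0,\dots,M\}$. Group them by the value of the integer vector $Ug$. The number of groups is at most

$$(2KMR+1)^{mN_u}\le(R^2M)^{mN_u}.$$

Within one group, the vectors $Yg$ differ by free responses, so they lie in an affine space of dimension $n$. They also satisfy $\|Yg\|_\infty\le KMR$. Suppose that, within each group, their mutual distances in the maximum norm all exceed $M/\Lambda$. Comparing volumes of balls in the affine space shows that each group has at most

$$(1+4KR\Lambda)^n\le(R^2M^{2m+3})^n$$

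members. Moreover,

$$mN_u+n(2m+3)=m(2N+1+\ell)+n(m+3)\le m(7N+1)\le K-1.$$

The total number of vectors would then be at most $R^{2K}M^{K-1}\le M^K$, a contradiction.

Subtracting two members of one group therefore gives an integer vector $g\ne0$ with $\|g\|_\infty\le M$ and $\|Yg\|_\infty\le M/\Lambda$. Since $\varepsilon\le1/(T\Lambda)$, Lemma 3 ii) shows that Search returns a vector $g_i$.

By Lemma 3 i), the integer sequence $w=Ug_i$ satisfies

$$\|w\|_\infty\le KR^{T+1}M,\qquad \|b(\sigma)w\|_\infty=\|a(\sigma)(Yg_i)\|_\infty\le2R^{T+1}M/\Lambda.$$

Lemma 4 gives $w=0$. ∎

Thus $Yg_1$ and $Yg_2$ are free responses. An unfavorable initial state can remove a mode from one of them. We show next that it cannot remove the same mode from both. Let $F$ and $F_j$ be the matrices of Step 2, formed with $Y$ in place of $\tilde Y$.

**Lemma 6.** *We have $F_{n+1}a=0$ and $\det(F_n^\top F_n)\ge R^{-162E}$.*

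*Proof.* The first claim follows from Lemma 5. The second is trivial for $n=0$, so let $n\ge1$. We use the bounds $\deg g_i<T$ and $\|g_i\|_1\le R^{T+1}M$.

*Eliminating the initial state.* Extend $u$ by zeros, and extend $y$ so that (2) holds for all $k\ge0$. For a sequence $w$, let $[w]=\sum_{k\ge0}w_kz^{-k-1}$, regarded as a formal series. The degree of such a series is its largest exponent. Equation (2) says that

$$a[y]-b[u]=\pi$$

for some polynomial $\pi$, which carries the initial conditions.

Put $s_i=g_i(\sigma)u$ and $f_i=g_i(\sigma)y$. Then $g_i[u]=h_i+[s_i]$ with $h_i\in\mathbb Z[z]^m$, and $g_i[y]-[f_i]$ is a polynomial. Hence

$$[f_i]=\frac{\pi_i}{a}+\frac{b[s_i]}{a}+\text{a polynomial},\qquad \pi_i:=g_i\pi+bh_i.$$

Lemma 5 gives $\deg[s_i]\le-N_u-1$, so $b[s_i]/a$ has degree at most $-2N-2$. Consequently, $Yg_i$ lists the coefficients of $z^{-1},\dots,z^{-2N-1}$ in $\pi_i/a$. The polynomial $\pi$ cancels in the combination

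$$g_2\pi_1-g_1\pi_2=bp,\qquad p:=g_2h_1-g_1h_2=g_1[s_2]-g_2[s_1]. \tag{4}$$

The first expression for $p$ shows that $p\in\mathbb Z[z]^m$. The second shows that $\deg p<T$ and $\|p\|_\infty\le H:=2R^{2T+3}M^2$.

*The polynomial $p$ is nonzero.* Suppose that $p=0$. Then (4) gives

$$\deg[s_1]\le\deg g_1-\deg g_2-N_u-1.$$

Since $g_2$ is supported on the last $K$ columns, $\deg g_2\ge T-2N-K$. It follows that

$$(g_1(\sigma)u)_k=0\quad\text{whenever } k\ge0 \text{ and } k+\deg g_1\le T-L-K.$$

Every column of $\mathcal H_{7N+2}(u_{0:T-L-K})$ is therefore a combination of the first $\deg g_1$ columns. But $\deg g_1<K$, while this matrix has rank $K$ by Assumption 1. Hence $p\neq0$.

We can now apply (N2) with $d=T$. Since $4H\le R^{13mT}$ and $T+n+\ell\le2T$,

$$|\operatorname{Res}(a,bp)|\ge R^{-80E}. \tag{5}$$

*From the resultant to $F_n$.* For a polynomial $c$, let $\Phi(c)$ be the $n\times n$ matrix whose $(i,j)$ entry, for $0\le i,j<n$, is the coefficient of $z^{-i-j-1}$ in $c/a$. These coefficients obey the recurrence defined by $a$, and multiplying $c$ by $z$ shifts them. Thus

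$$\Phi(c)=c(C_a)\Phi(1),$$

where $C_a$ is the companion matrix of $a$. The matrix $\Phi(1)$ is antitriangular with unit antidiagonal, so $|\det\Phi(c)|=|\operatorname{Res}(a,c)|$. By (4),

$$\Phi(bp)=\Gamma\begin{bmatrix}\Phi(\pi_1)\\ \Phi(\pi_2)\end{bmatrix},\qquad \Gamma:=\begin{bmatrix}g_2(C_a)&-g_1(C_a)\end{bmatrix}.$$

The stacked matrix consists of $2n$ of the rows of $F_n$. Therefore

$$\Phi(bp)^\top\Phi(bp)\preceq\|\Gamma\|_2^2\,F_n^\top F_n.$$

Finally, $\|C_a\|_2\le\|a\|_1\le R$ gives $\|\Gamma\|_2\le2R^{2T+1}M\le R^{8mT}$, and hence $\|\Gamma\|_2^{2n}\le R^{2E}$. Taking determinants and using (5) completes the proof. ∎

This bound makes Step 2 insensitive to the measurement error. Write $v=a(\sigma)y=b(\sigma)u$.

**Lemma 7.** *We have $\hat n=n$, $\|\tilde a-a\|_1\le R^{164E}\varepsilon$, and*

$$\|\tilde v-v\|_\infty\le R^{165E}\varepsilon\le1/(T\Lambda).$$

*Proof.* The entries of $F$ and $\tilde F$ are bounded by $1$, because $g_1$ and $g_2$ come from short vectors. They differ by at most $\max_i\|g_i\|_1\varepsilon\le R^{7mT}\varepsilon$. The entries of $F^\top F$ and $\tilde F^\top\tilde F$ are thus bounded by $T$ and differ by at most $2TR^{7mT}\varepsilon$. Corresponding minors of order $j\le N$ differ by at most

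$$j!\,j\,T^{j-1}\cdot2TR^{7mT}\varepsilon\le R^E\varepsilon<\tfrac12R^{-162E}.$$

By Lemma 6, $\det(F_j^\top F_j)$ vanishes for $j>n$ and is at least $R^{-162E}$ for $j=n$. Hence $\hat n=n$.

Apply Cramer's rule to the normal equations. Up to sign, each $a_j$ is a minor of $F^\top F$ divided by $\det(F_n^\top F_n)$, and $\tilde a_j$ is the same expression in $\tilde F$. Since $|a_j|\le R$,

$$|\tilde a_j-a_j|\le(1+R)R^E\varepsilon\cdot2R^{162E}.$$

Summing over $j$ gives the bound on $\tilde a$. The bound on $\tilde v$ follows from $|\tilde v_k-v_k|\le(R+1)\|\tilde a-a\|_1+R\varepsilon$. ∎

*Proof of Theorem 1.* Lemmas 5 and 7 cover Steps 1 and 2. For Step 3, put

$$t_0=N+\ell+1,\qquad V=\mathcal H_{N+1}(v),\qquad U'=\mathcal H_{t_0}(u).$$

Both matrices have $T-n-N$ columns, and $Vg=b(\sigma)(U'g)$ for every $g$. By Lemma 7, we may apply Lemma 3 with $Z=V$.

If Search returns $g$, then Lemma 3 i) shows that $w=U'g$ satisfies the hypotheses of Lemma 4. Hence $U'g=0$.

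Conversely, $U'$ has full row rank $mt_0\le T$ by Assumption 1. Cramer's rule gives a basis of $\ker U'$ whose nonzero entries are, up to sign, minors of $U'$. These are integers bounded by $T!\,R^T\le M$, and the basis vectors satisfy $Vg=0$. By Lemma 3 ii), Search returns at least $\dim\ker U'$ vectors. The columns of $G$ are therefore a basis of $\ker U'$. In particular, $t=t_0$ and $\hat\ell=\ell$.

Now consider Step 4. Each component of $u$ satisfies $\mathcal H_t(w)G=0$. Let $w$ be any rational solution. Every row of $\mathcal H_t(w)$ lies in the row space of $U'$. Hence there are rows $c_0,\dots,c_{t-1}\in\mathbb Q[z]^{1\times m}$ of degree less than $t$ such that

$$w_{i+k}=(c_i(\sigma)u)_k,\qquad 0\le i<t,\quad 0\le k\le T-L-t.$$

Comparing consecutive values of $i$ shows that the coefficient vector of $zc_i-c_{i+1}$ annihilates $\mathcal H_{t+1}(u)$. This matrix has full row rank, because $t+1\le2N+2$. Thus $c_i=z^ic_0$. Since $\deg c_{t-1}<t$, the row $c_0$ is constant, and $w_k=c_0u_k$ on the entire record.

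The solution space is therefore spanned by the $m$ components of $u$, which are linearly independent. Every basis of it has the form $Qu$ with $Q$ nonsingular.

The algorithm consists of three lattice reductions and rational linear algebra. All dimensions are $O(T)$, and all numbers have polynomial bit length. This proves the bound on the running time. ∎

*Proof of Corollary 1.* The $m$ known samples determine $Q$, and hence $u$. We have

$$[b_0\ \cdots\ b_\ell]\,\mathcal H_{\ell+1}(u)=[v_0\ \cdots\ v_{T-n-1}].$$

Choose $m(\ell+1)$ independent columns, and solve the resulting square system with $\tilde v$ in place of $v$. Its matrix is an integer matrix, so the entries of its inverse are bounded by $R^{2T}$. By Lemma 7,

$$\|\tilde b-b\|_1\le T^2R^{2T}R^{165E}\varepsilon\le R^{166E}\varepsilon\le1/(T\Lambda).$$

Together with the bound on $\tilde a$, this proves i).

For ii), let $Z$ and $\tilde Z$ be the matrices of $w\mapsto b(\sigma)w$ and $w\mapsto\tilde b(\sigma)w$ on sequences of length $2\ell+1$. As in Lemma 7, the entries of $\tilde v'=\tilde a(\sigma)\tilde y'$ are within $1/(T\Lambda)$ of those of $Zu'$. The lattice vector $(u',\Lambda\tilde Zu')$ thus differs from the target $(0,\Lambda\tilde v')$ by at most $R+1$ in each coordinate.

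Lemma 1 ii) produces a lattice vector $(w,\Lambda\tilde Zw)$ within distance $2^{T/2}\sqrt{2T}(R+1)$ of the target. The difference of these two lattice vectors is short. Lemma 3 i) and Lemma 4 give $w=u'$. ∎

## IV. Examples

The following examples show the limits of any reconstruction method.

**Real-valued inputs.** Consider (1) with any number of outputs, and suppose that the vectors $(x_k,u_k)$ span $\mathbb R^{n+m}$. If the input is recorded at fewer than $n+m$ instants, some arbitrarily small nonzero matrix $[W_x\ W_u]$ annihilates $(x_k,u_k)$ at all of them. Put

$$u'_k=W_xx_k+(I+W_u)u_k,\qquad B'=B(I+W_u)^{-1},\qquad D'=D(I+W_u)^{-1}.$$

Then $u'\ne u$, but the two inputs agree at the recorded instants. Driven by $u'$, the system $(A-B'W_x,\,B',\,C-D'W_x,\,D')$ has the same states and outputs. Without quantization, at least $n+m$ input samples are therefore necessary, however long the output record is.

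**Fewer than $m$ input samples.** Take a nonzero integer vector $c$ orthogonal to the recorded samples, and let $Q=I+cc^\top$. The integer input $Qu$ agrees with these samples and produces the same output through $(a,bQ^{-1})$. For almost every $(a,b)$, both systems are nonresonant. Hence the matrix in Theorem 1 is unavoidable, and the number $m$ in Corollary 1 is optimal.

**Short records.** Let $\ell\ge1$ and $T=n+m(\ell+1)$, so that $\mathcal H_{\ell+1}(u)$ is square. Choose two integer inputs $u,u'$ with nonsingular Hankel matrices that are not related by a constant matrix. Generic integer sequences have these properties. Define $b'$ by

$$[b'_0\ \cdots\ b'_\ell]=[b_0\ \cdots\ b_\ell]\,\mathcal H_{\ell+1}(u)\,\mathcal H_{\ell+1}(u')^{-1}.$$

Then $b'(\sigma)u'=b(\sigma)u$, so the outputs coincide for equal initial values. The map $b\mapsto b'$ is a linear bijection, so both systems are nonresonant for almost every $(a,b)$. Taking $\ell=N$ shows that one sensor must deliver $\Omega(mN)$ samples.

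**A resonant system.** Let $b=(z+2)b'$. The integer inputs $u$ and $(\sigma+2)u$ produce the same output through $(a,b)$ and $(a,b')$, respectively. Some systems must therefore be excluded from Theorem 1.

**Noise.** Fix all input samples but the last, and let the last range over $\{0,\dots,q\}^m$. Only $y_{T-1}$ changes, and it stays in an interval of length $q\|b_\ell\|_1$. Two of these inputs give outputs that differ by at most

$$\frac{q\|b_\ell\|_1}{(q+1)^m-1}.$$

With one sensor, the noise must thus be exponentially small in $m$, even if the system is known.

## V. Conclusions and Future Work

For almost every LTI system, a sufficiently exciting quantized input can be reconstructed in polynomial time from one output, up to a constant matrix. The record length is of the same order as in the fundamental lemma, although the input is never observed. Neither stable zeros nor left invertibility is needed.

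The price is precision. Our noise bound is far below what physical sensors provide, so the result concerns the essentially noise-free setting. We have shown that an exponential dependence on $m$ is necessary for one sensor, but not that an exponential dependence on the order is. It remains open whether, for fixed $m$, an efficient algorithm can tolerate inverse-polynomial noise for worst-case inputs. Model classes with structural constraints, which may lie in the exceptional set, also need a separate analysis.
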